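# Sharp Growth Rate of the Quantization Resolution for Global Convergence of a Stochastic Learning Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Seok and Kim proposed to anneal gradient descent by refining a quantizer, and studied a diffusion that is assumed to describe the algorithm. We analyze the quantized recursion itself, with a subtractive dither that makes the white noise hypothesis exact. The objective is any Lipschitz function on the $n$-dimensional torus, and the gradients may be stochastic. Let $Q_t$ be the resolution, $\lambda_t$ the learning rate, and $\beta_t=24\lambda_tQ_t^2$ the inverse temperature. If $Q_t\ge\beta_t^{q}$ with $q>n$, global convergence is decided by Hajek's critical depth, and the error probability obeys the Gibbs tail bound. If $Q_t\le\beta_t^{q}$ with $q<n$, convergence fails for some Lipschitz objective of arbitrarily small depth. Under logarithmic cooling, the critical resolution is therefore $(\log t)^{n+o(1)}$.

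## 1 Introduction

Rounding errors perturb gradient descent, and they shrink as the quantizer becomes finer. Seok and Kim (2021) proposed to use this as an annealing mechanism. Their Theorem 1 asserts weak convergence to the global minimum on a Lipschitz domain. It takes the rounding errors to be white noise, assumes that the recursion obeys a stochastic differential equation (SDE), and involves an unspecified large constant. Seok and Cho (2023) add an SDE approximation on finite time intervals, for $C^2$ objectives. Finite time intervals, however, do not determine the limit of an annealing algorithm.

For diffusions, logarithmic cooling and its critical constant are classical (Geman and Hwang, 1986; Chiang et al., 1987; Holley et al., 1989; Miclo, 1992). Hajek (1988) settled the finite-state case. Recursions with smooth objectives and Gaussian noise were treated by Kushner (1987) and Gelfand and Mitter (1991). For temperature $1/(c\log t)$ and depth $D$, Tang and Zhou (2021) bound the probability of an error $\delta$ with decay exponent $\min\{c\delta,(1-cD)/2\}$, for Morse objectives. Wang and Zhu (2026) reach the exponent $c\delta$ for an implicit Gaussian scheme. They assume a smooth objective, polynomially decaying steps, and fast relaxation within the wells of the global minimizers. These two papers work on $\mathbf R^n$, whereas our domain is compact.

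In this paper we remove the SDE assumption. We obtain the critical constant and the exponent $c\delta$ for every Lipschitz objective, with uniform rounding noise and steps that may decay only as a power of $\log t$. We also find a second threshold, invisible in the SDE: the resolution must grow like the $n$-th power of the inverse temperature. To our knowledge, neither side of this threshold was known.

## 2 Fundamental Definition and Formulation for the Dithered Algorithm

**Definition 1.** For $x\in\mathbf R^n$ and a positive integer $Q$, let $x^Q=Q^{-1}\lfloor Qx+\frac12\rfloor$, componentwise.

**Assumption 1.** The objective $f$ is $L$-Lipschitz on $\mathbf R^n/\mathbf Z^n$, with minimum $f^*$. We set $\nabla f=0$ where $f$ is not differentiable. The gradient estimates satisfy $|G_t|\le L$ and $\mathbb E[G_t\mid\mathcal F_t]=\nabla f(w_t)$, where $\mathcal F_t$ is the history up to the weight $w_t$.

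This covers a Lipschitz function on a closed ball. After a change of scale, the ball lies in $[0,\frac12]^n$. Extend $f$ to this cube by $f(\Pi x)+|x-\Pi x|$, where $\Pi$ projects onto the ball, and then to the torus by even reflection.

Without a dither the rounding errors need not be random. Indeed, a lattice point with $\lambda_tQ_t|G_t|_\infty<\frac12$ does not move. We therefore draw $\eta_t$ uniformly from $[-\frac12,\frac12]^n$, independently of $\mathcal F_t$ and $G_t$, and use the learning equation

$$w_{t+1}=\big(w_t-\lambda_tG_t+\eta_t/Q_t\big)^{Q_t}-\eta_t/Q_t .\tag{1}$$

**Lemma 1** (Schuchman, 1964). *Equation (1) can be written as*

$$w_{t+1}=w_t-\lambda_tG_t+\varepsilon_t/Q_t,\tag{2}$$

*where $\varepsilon_t$ is uniform on $[-\frac12,\frac12]^n$ and independent of $\mathcal F_t$ and $G_t$.*

*Proof.* Given $\mathcal F_t$ and $G_t$, the vector $y=Q_t(w_t-\lambda_tG_t)+\eta_t$ is uniform modulo $\mathbf Z^n$, and $\varepsilon_t=\lfloor y+\frac12\rfloor-y$. ∎

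Equation (2) is the gradient form of the recursion of Seok and Kim under their white noise hypothesis. Our proofs use only (2). We define the inverse temperature and the clock of the recursion by

$$\beta_t=24\lambda_tQ_t^2,\qquad \Theta_t=\sum_{r<t}Q_r^{-2}.$$

**Assumption 2.** The schedule is deterministic and $Q_t$ is nondecreasing. Moreover, $\Theta_t\to\infty$, $\beta_t\to\infty$, and $\beta_t/\log\Theta_t\to c\in[0,\infty)$. For every $\theta<1$,

$$\max\{|\beta_r-\beta_t|:\ |\Theta_r-\Theta_t|\le\Theta_t^{\theta}\}=O(\beta_t^{-n}).\tag{3}$$

**Definition 2** (after Hajek, 1988). Let $H(x,z)$ be the infimum, over continuous paths from $x$ to $z$, of the maximum of $f$ along the path. Put

$$\operatorname{dep}(x)=\inf_{z:\,f(z)<f(x)}H(x,z)-f(x),\qquad D=\sup_{x:\,f(x)>f^*}\operatorname{dep}(x),$$

with $\inf\emptyset=\infty$ and $\sup\emptyset=0$.

## 3 Stochastic Analysis

### 3.1 Analysis of the Dithered Quantization

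The SDE alone cannot establish convergence of (2). Suppose that $f=\text{const}+\frac\mu2|x-x_B|^2$ on a ball of radius $r_0$ about a nonglobal minimum $x_B$, and that the gradients are exact. By the triangle inequality, (2) cannot leave this ball while

$$\lambda_t\mu\le1\quad\text{and}\quad \lambda_tQ_t\ge\frac{\sqrt n}{2\mu r_0}.\tag{4}$$

With a constant learning rate at most $1/\mu$, every schedule $Q_t\to\infty$ eventually satisfies (4). Thus the learning rate has to be scheduled together with the resolution.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $Q_t\ge\beta_t^q$ for some $q>n$ and all large $t$.*

*(a) If $cD<1$, then from every initial time and point, $\mathbb E\,e^{\beta_t(f(w_t)-f^*)}=e^{o(\beta_t)}$. Hence, for every $\delta>0$,*

$$\mathbb P\big(f(w_t)\ge f^*+\delta\big)\le e^{-(\delta-o(1))\beta_t},$$

*and $w_t$ converges in probability to the set of global minimizers.*

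*(b) If $cD>1$, there are a nonempty open set and a number $\delta>0$ with the following property. A run started in this set at time $t_0$ satisfies $f(w_t)\ge f^*+\delta$ for all $t\ge t_0$, with probability tending to one as $t_0\to\infty$.*

The exponent $n$ cannot be lowered.

**Theorem 2.** *Let Assumption 2 hold, let $\lambda_t\to0$, and let $Q_t\le\beta_t^q$ for some $q<n$ and all large $t$. For every $D_0>0$ there is a Lipschitz $f$ with a unique global minimizer and $D\le D_0$ such that, with exact gradients, $f(w_t)$ does not converge to $f^*$ in probability.*

*This happens for all large initial times and a nonempty open set of initial points. If $Q_t/\beta_t$ is unbounded, it happens for every initial time and point.*

The following count explains the exponent. The torus contains about $\beta^n$ cells of side $1/\beta$. In each cell, the recursion differs from the diffusion by a relative error of about $\beta/Q$. These errors can add up along a path that visits a large part of the torus. Their sum $\beta^{n+1}/Q$ has to be small compared with the Gibbs exponent, which is of order $\beta$. The proofs are in the Appendix.

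Several earlier ideas enter them. For an $N$-state chain, relative errors $\epsilon$ in the rates change the equilibrium by a factor $e^{O(\epsilon N)}$ (O'Cinneide, 1993). Lemma 6 is a counterpart of this fact for Lyapunov functions in continuous space. Bencheikh and Jourdain (2020) proved weak order $1/2$ for the Gaussian Euler scheme with bounded drift, and Lemma 4 is a weighted estimate of that type for uniform noise. The counterexample combines a ratchet (see Reimann, 2002) with a long, nearly level curve in the spirit of Whitney (1935). We analyze it with perturbed test functions (Kushner, 1984).

### 3.2 Scheduler function

Fix an integer base $b\ge2$ and numbers $c,q>0$, and set

$$\bar h(t)=\lceil q\log_b\log(t+3)\rceil,\qquad Q_t=b^{\bar h(t)},\qquad \lambda_t=\frac{c\log(t+3)}{24\,Q_t^2}.\tag{5}$$

Then $\Theta_t=t^{1+o(1)}$. The indices in (3) satisfy $|r-t|\le t^{\theta+o(1)}$ for $0<\theta<1$, so Assumption 2 holds. The theorems give the following outcomes.

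| Resolution | Cooling | Outcome |
|---|---|---|
| $q>n$ | $cD<1$ | $\mathbb P(f(w_t)\ge f^*+\delta)\le t^{-c\delta+o(1)}$ |
| $q>n$ | $cD>1$ | Runs can be trapped forever |
| $\frac12<q<n$ | any $c$ | Convergence fails for some $f$ with $cD<1$ |

The critical word length of the quantizer is thus $(n+o(1))\log_2\log t$ bits per weight.

There are also schedules that need no knowledge of $n$, $L$ or $D$. For large $t$, take $Q_t=\lceil t^{1/4}\rceil$ and $\beta_t=\log t/\log\log t$. Assumption 2 holds with $c=0$, so Theorem 1(a) applies to every Lipschitz objective.

## 4 Conclusion

Global convergence of the dithered learning equation is governed by two thresholds. The cooling constant must not exceed $1/D$, and the resolution exponent must be at least $n$. Strict inequalities in both are sufficient. The first threshold holds for each objective. The second is a worst-case threshold, and our counterexample depends on the schedule. We do not decide the boundary cases $cD=1$ and $q=n$.

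## Appendix A. Supplementary Information

### A.1 Auxiliary Lemmas

The function $H$ is symmetric, $H(x,x)=f(x)$, and

$$H(x,z)\le\max\{H(x,y),H(y,z)\},\qquad H(x,y)\le f(x)+L|x-y|.$$

Hence $H$ is $L$-Lipschitz in each variable. Also, $H(x,y)<H(x,z)$ implies $H(y,z)=H(x,z)$.

**Lemma 2.** *Let $d>0$.*

*(a) The set $K_d=\{\operatorname{dep}\ge d\}$ is compact, and $\operatorname{dep}$ takes finitely many values on it.*

*(b) For fixed $z$, the set of values $\{H(x,z):H(x,z)>f(x)+d\}$ is finite.*

*Proof.* (a) The complement of $K_d$ is the union over $z$ of the open sets $\{x:f(z)<f(x),\ H(x,z)<f(x)+d\}$. Let $x,y\in K_d$ with $L|x-y|<d$. Neither point can be lower than the other, so $f(x)=f(y)$. Every lower point $z$ has $H(x,z)>H(x,y)$, and hence $H(y,z)=H(x,z)$. Thus $\operatorname{dep}$ is locally constant on $K_d$.

(b) If $H(x,z)>f(x)+d$ and $L|x-y|<d$, then $H(x,z)=H(y,z)$. Take $y$ in a finite net. ∎

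We next consider rescaled recursions

$$Y_{j+1}=Y_j-h_j\Gamma_j+\xi_j,\qquad \xi_j=\sqrt{24h_j}\,\varepsilon_j,\qquad 0<h_j\le s^2,\qquad |\Gamma_j|\le2L.\tag{6}$$

Here the $h_j$ are deterministic, $s\le\frac12$, and $\varepsilon_j$ is uniform on the unit cube centered at zero and independent of the history $\mathcal F_j$ and of $\Gamma_j$. Thus $\xi_j$ has covariance $2h_jI$.

A *block* is a set of consecutive steps with $\sum h_j\in[1,2]$. In Lemmas 3 and 4 the block is $0\le j<m$, we condition on $\mathcal F_0$, and $\tau_j=h_0+\dots+h_{j-1}$. Constants $C$ depend only on $n$, $L$ and the fixed parameters $A$ and $\alpha$ below.

**Lemma 3.** *(a) For every $A>0$, $\mathbb E\max_{j\le m}e^{A|Y_j-Y_0|}\le C$.*

*(b) There are $s_0,p_0>0$, depending only on $n$ and $L$, such that $\mathbb P(|Y_m-y|<\frac12)\ge p_0$ whenever $s\le s_0$ and $|y-Y_0|\le2\sqrt n$.*

*Proof.* (a) The total drift is at most $4L$. Each coordinate of $\sum\xi_j$ is a sub-Gaussian martingale with bounded variance parameter. Apply Doob's inequality.

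(b) The process $X_j=Y_j-Y_0-(y-Y_0)\tau_j/\tau_m$ has the form (6) with drift bound $L'=2L+2\sqrt n$. Let $v=(\frac14-|x|^2)_+$ and $\zeta=v^4\in C^3$. For $C$ large,

$$\Delta\zeta-L'|\nabla\zeta|+C\zeta=v^2\big(48|x|^2-8(n+L'|x|)v+Cv^2\big)\ge0.$$

Taylor's formula gives $\mathbb E\zeta(X_{j+1})\ge(1-Ch_j)\mathbb E\zeta(X_j)-Ch_js$. For small $s$, it follows that $\mathbb E\zeta(X_m)\ge e^{-4C}\zeta(0)-2Cs$, which is bounded below. ∎

Let $F$ be $L$-Lipschitz, let $\mathcal L=\Delta-\nabla F\cdot\nabla$, and let $S_v$ be the Markov semigroup of $\mathcal L$. We use two standard facts. First, $S_v$ has a continuous kernel on $\mathbf R^n$, and for $0<v\le2$ (Aronson, 1968),

$$C^{-1}v^{-n/2}e^{-C|x-y|^2/v}\le S_v(x,y)\le Cv^{-n/2}e^{-|x-y|^2/(Cv)}.\tag{7}$$

Second, let $B_1,B_2$ be concentric balls of radii $1,2$, and let $0<\alpha<1$. If $u\in H^1(B_2)$ and $\mathcal Lu$ is bounded, then (Gilbarg and Trudinger, 1983, Chapters 8 and 9)

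$$\|\nabla u\|_{C^{0,\alpha}(B_1)}\le C\Big(\min_{k\in\mathbf R}\|u-k\|_{L^2(B_2)}+\|\mathcal Lu\|_{L^\infty(B_2)}\Big).\tag{8}$$

**Lemma 4.** *Assume $|\mathbb E[\Gamma_j\mid\mathcal F_j]-\nabla F(Y_j)|\le s$. Let $\Omega>0$ satisfy $\Omega(y')\le e^{A|y-y'|}\Omega(y)$. Let $V\in C^1$, with $\mathcal LV$ continuous, satisfy*

$$|\nabla V|+|\mathcal LV|\le\Omega,\qquad |\nabla V(y')-\nabla V(y)|\le\Omega(y)|y-y'|^\alpha\quad(|y-y'|\le1).$$

*Then*

$$\Big|\mathbb EV(Y_m)-V(Y_0)-\mathbb E\sum_{j<m}h_j\mathcal LV(Y_j)\Big|\le Cs^\alpha\log(1/s)\,\Omega(Y_0).$$

*Proof.* Write $\|u\|=\sup|u|/\Omega$ and $K_ju(y)=\mathbb Eu(y+\xi_j)$. Let $\bar V$ be a mollification of $V$ at scale $s$, so that

$$\|\bar V-V\|\le Cs,\qquad \|\nabla\bar V-\nabla V\|\le Cs^\alpha,\qquad \|\nabla^2\bar V\|\le Cs^{\alpha-1}.$$

Use the version $\Delta V=\mathcal LV+\nabla F\cdot\nabla V$, and put $e_j=h_j^{-1}(K_j\bar V-\bar V)-\Delta V$. On the segment from $Y_j$ to $Y_j-h_j\Gamma_j$, the gradient of $K_j\bar V$ differs from $\nabla V(Y_j)$ by at most $Cs^\alpha\Omega(Y_j)$. Hence

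$$\mathbb E[\bar V(Y_{j+1})-\bar V(Y_j)\mid\mathcal F_j]=h_j(\mathcal LV+e_j)(Y_j)+O\big(h_js^\alpha\Omega(Y_j)\big).$$

Lemma 3(a) gives $\mathbb E\Omega(Y_j)\le C\Omega(Y_0)$. It remains to bound $\sum_ih_i|\mathbb Ee_i(Y_i)|$.

By Taylor's formula, $\|e_i\|\le Cs^{\alpha-1}$, and $e_i=\operatorname{div}E_i$ in distributions, where

$$E_i(y)=h_i^{-1}\,\mathbb E\int_0^1(1-v)\,\xi_i\,\big[\xi_i\cdot(\nabla\bar V(y+v\xi_i)-\nabla V(y))\big]\,dv,\qquad \|E_i\|\le Cs^\alpha.$$

For $j<i$, put $K_{j,i}=K_j\cdots K_{i-1}$ and $\tau=\tau_i-\tau_j$, and let $K_{i,i}$ be the identity. The kernel of $K_{j,i}$ is $p^{\otimes n}$, where $p$ is a symmetric log-concave density of variance $2\tau$. A log-concave density on $\mathbf R$ is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007). By unimodality,

$$\int e^{A|x|}\,|dp|=2p(0)+A\int e^{A|x|}p\,dx\le C\tau^{-1/2}.$$

Thus $\|\nabla K_{j,i}u\|\le C\tau^{-1/2}\|u\|$. When $\tau>4s^2$, split $K_{j,i}$ into two factors of duration at least $\tau/4$, and apply this bound to each factor. We obtain

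$$\|\nabla K_{j,i}e_i\|\le\begin{cases}Cs^{\alpha-1}\tau^{-1/2},&\tau\le4s^2,\\ Cs^\alpha\tau^{-1},&\tau>4s^2.\end{cases}$$

Comparison with an integral gives $\sum_{j<i}h_j\|\nabla K_{j,i}e_i\|\le Cs^\alpha\log(1/s)$. Similarly,

$$\|K_{0,i}e_i\|\le Cs^\alpha\min\{s^{-1},\tau_i^{-1/2}\}\le Cs^\alpha\tau_{i+1}^{-1/2}.$$

Insert these bounds in the telescoping identity

$$\mathbb Ee_i(Y_i)=K_{0,i}e_i(Y_0)+\sum_{j<i}\mathbb E\big[K_{j,i}e_i(Y_j-h_j\Gamma_j)-K_{j,i}e_i(Y_j)\big].$$

The result follows because $\sum_ih_i\tau_{i+1}^{-1/2}\le2\sqrt2$. ∎

Now let $F$ be defined on the torus $\mathbf R^n/M\mathbf Z^n$, with an integer $M\ge7$. Let $H_F$ be the height function of Definition 2 for $F$. Denote by $\Box_y$ and $\Box_y^*$ the cubes centered at $y$ with sides $1$ and $3$. The cubes $\Box_a$, $a\in\mathbf Z^n$, are called *cells*.

**Lemma 5.** *For every $z$, there is a continuous periodic $g$ with*

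$$0\le g\le CM^{2n}e^{H_F(\cdot,z)},\qquad g-S_1g\ge C^{-1}e^F-CM^ne^{F(z)}.$$

*Proof.* Solve $-\operatorname{div}(e^{-F}\nabla g)=1-M^n\mathbf 1_{\Box_z}$ on the torus. This is possible because the right side has mean zero. By (8), $g\in C^1$. Normalize $g$ so that its minimum over the closure of $\Box_z$ is zero. Testing the equation with the negative part of $g$ shows that $g\ge0$.

We have $g-S_1g=\int_0^1S_v\big(e^F-M^ne^F\mathbf 1_{\Box_z}\big)dv$, so the second assertion follows from (7).

Let $K=\max e^{-F}|\nabla g|$. Fix $y$, and let $[a,b]$ be the range of $g$ on the closed ball $B(y,2)$. Then $b-a\le CKe^{F(y)}$. Testing with $\min\{(g-a)_+,b-a\}$ gives

$$\int_{B(y,2)}e^{-F}|\nabla g|^2\le M^n(b-a).$$

By (8) and Poincaré's inequality, $K\le C(\sqrt{M^nK}+M^n)$, so $K\le CM^n$.

A nearly optimal path from $y$ to $z$ meets a connected family of at most $M^n$ closed cells. On each of these, and on $\Box_z$, we have $F\le H_F(y,z)+C$. Summing the oscillations of $g$ over them proves the upper bound. ∎

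The next lemma is the main device. We bend $g$ once for each cell, and this produces a gain proportional to the local oscillation.

**Lemma 6.** *Let $g$ be as in Lemma 5, let $0<\epsilon\le1$, and put $\Lambda=(1+\epsilon)^{M^n}$. There is a continuous periodic $W$ with $0\le W\le\Lambda g$ such that, for $y\in\Box_a$,*

$$(W-S_1W)(y)\ge C^{-1}\big(\epsilon\,\omega_a+e^{F(y)}\big)-C\Lambda M^ne^{F(z)},\qquad \omega_a:=\min_{k\in\mathbf R}\int_{\Box_a^*}|W-k|.$$

*Proof.* Let $\bar g_a$ be the mean of $g$ on $\Box_a^*$. Define a concave function $\phi$ by $\phi(0)=0$ and the right derivative

$$\phi'(x)=(1+\epsilon)^{\#\{a\bmod M:\ \bar g_a>x\}}\in[1,\Lambda].$$

Put $W=\phi(g)$. Since all slopes of $\phi$ lie in $[1,\Lambda]$, Lemma 5 gives

$$\phi(g)-\phi(S_1g)\ge C^{-1}e^F-C\Lambda M^ne^{F(z)}.$$

It remains to prove $\phi(S_1g(y))-S_1W(y)\ge C^{-1}\epsilon\omega_a$. Put $x_0=S_1g(y)$, $p=\phi'(x_0)$, and

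$$B(x)=\phi(x_0)+p(x-x_0)-\phi(x)\ge0.$$

By (7),

$$\phi(S_1g(y))-S_1W(y)=S_1[B(g)](y)\ge C^{-1}\int_{\Box_a^*}B(g).$$

If $\bar g_a>x_0$, the bend at $\bar g_a$ gives $B(x)\ge\frac{\epsilon p}2(x-\bar g_a)_+$. If $\bar g_a\le x_0$, it gives $B(x)\ge\epsilon p(\bar g_a-x)_+$. The positive and negative parts of $g-\bar g_a$ have equal integrals over $\Box_a^*$. In both cases, therefore,

$$\int_{\Box_a^*}B(g)\ge\frac{\epsilon p}4\int_{\Box_a^*}|g-\bar g_a|.$$

Finally, $W$ differs from $p(g-\bar g_a)-B(g)$ by a constant. Hence $\omega_a\le(1+4/\epsilon)\int_{\Box_a^*}B(g)$. ∎

### A.2 Occupation Estimate

For $T\ge1$, define

$$I(t,T)=\{r\ge t:\Theta_r<\Theta_t+T\},$$

$$\Sigma(t,T)=\max_{r\in I(t,T)}e^{\beta_tf(w_r)}+\sum_{r\in I(t,T)}Q_r^{-2}e^{\beta_tf(w_r)}.$$

The weights $Q_r^{-2}$ in this window have total between $T$ and $T+1$.

**Proposition 7.** *Under the hypotheses of Theorem 1, fix $\theta\in(0,1)$. For large $t$ and $1\le T\le\Theta_t^\theta$,*

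$$\mathbb E[\Sigma(t,T)\mid\mathcal F_t]\le e^{o(\beta_t)}\min_z\Big(e^{\beta_tH(w_t,z)}+Te^{\beta_tf(z)}\Big).\tag{9}$$

*The term $o(\beta_t)$ is deterministic and does not depend on $T$ or on the initial time and point.*

*Proof.* By continuity, it suffices to treat a fixed $z$ from a countable dense set. We may assume $q\le n+1$. Choose $\alpha\in(0,1)$ with $\alpha(q-1)>n-1$.

*Rescaling.* Condition on $\mathcal F_t$, and put

$$\beta=\beta_t,\quad M=\lceil\beta\rceil,\quad F(y)=\beta f(y/M),\quad Y_j=Mw_{t+j},\quad s=\beta^{1-q}.$$

Within the window, (2) has the form (6), with $h_j=M^2/(24Q_{t+j}^2)\le s^2$ and $\Gamma_j=(\beta_{t+j}/M)G_{t+j}$. By (3), the conditional bias of $\Gamma_j$ is $O(\beta^{-n-1})\le s$. After the window, continue the recursion artificially with $h_j=s^2$ and $\Gamma_j=\nabla F(Y_j)$.

Divide all the steps into consecutive blocks. Let $Z_k$ be the position at the start of block $k\ge0$. Put $T'=M^2T$, and define a measure on the torus by

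$$\nu=\sum_{k\ge0}e^{-k/T'}\operatorname{Law}(Z_k).$$

Its mass is at most $2T'$. By Lemma 3(b), neighboring cells satisfy $\nu(\Box_{a'})\ge e^{-1}p_0\,\nu(\Box_a)$. Hence there is $A_0=A_0(n,L)$ such that, for all cells,

$$\nu(\Box_a)\le e^{A_0|a-a'|}\nu(\Box_{a'}).\tag{10}$$

*The test function.* Take $W$ from Lemma 6 for the point $Mz$, with $\epsilon$ to be chosen. Set $A=A_0+1$ and

$$V=\int_1^2S_vW\,dv,\qquad \Omega(y)=\sum_{a\in\mathbf Z^n}e^{-A|y-a|}\omega_a.$$

Write $\omega(y)=\omega_a$ for $y\in\Box_a$. By (10),

$$\int\Omega\,d\nu\le C\int\omega\,d\nu.\tag{11}$$

We have $-\mathcal LV=S_1W-S_2W=S_1(W-S_1W)$. Since $H_F$ is Lipschitz, (7) also gives $0\le V\le C\Lambda M^{2n}e^{H_F(\cdot,Mz)}$.

We check the hypotheses of Lemma 4. Let $k_a$ attain the minimum defining $\omega_a$. For neighboring cells, $|k_a-k_{a'}|\le\omega_a+\omega_{a'}$. Summing along a monotone lattice path gives, for arbitrary cells,

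$$\int_{\Box_{a'}}|W-k_a|\le3\sum_{|a''-a|\le|a'-a|}\omega_{a''}.$$

Let $y\in\Box_a$. The Gaussian upper bound in (7) now yields $|S_vW-k_a|\le C\Omega(y)$ on $B(y,2)$, for $1\le v\le2$. Thus $|V-k_a|+|\mathcal LV|\le C\Omega(y)$ on that ball. By (8), Lemma 4 applies with the weight $C\Omega$.

*The drift over a block.* Put $b=C\Lambda M^ne^{\beta f(z)}$. Lemma 6 gives $-\mathcal LV\ge-b$ everywhere. By Lemma 3(a), each $Y_j$ in block $k$ lies within a fixed distance of $Z_k$ with conditional probability at least $\frac12$. On that event, Lemma 6 and (7) give

$$-\mathcal LV(Y_j)\ge C^{-1}(\epsilon\omega+e^F)(Z_k)-b.$$

Lemma 4 therefore yields

$$\mathbb E[V(Z_{k+1})-V(Z_k)]\le\mathbb E\big[-C^{-1}(\epsilon\omega+e^F)(Z_k)+Cs^\alpha\log(1/s)\,\Omega(Z_k)\big]+2b.$$

Multiply by $e^{-k/T'}$ and sum over $k$. As $V\ge0$, the left side is at least $-V(Y_0)$.

The constants $C$ do not depend on $\epsilon$. Choose $\epsilon=C's^\alpha\log(1/s)$ with $C'$ large. Then $\epsilon\le1$ for large $t$, and by (11) the $\omega$ term absorbs the $\Omega$ term. Hence

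$$\int e^Fd\nu\le C\big(V(Y_0)+bT'\big)\le C\Lambda M^{2n+2}\big(e^{\beta H(w_t,z)}+Te^{\beta f(z)}\big).$$

The condition $q>n$ enters here, through the choice of $\alpha$:

$$\log\Lambda\le\epsilon M^n=O\big(\beta^{\,n-\alpha(q-1)}\log\beta\big)=o(\beta).$$

Finally, the window has $\sum h_j\le M^2(T+1)/24\le T'$, so it is covered by the blocks $k\le T'$. Within one block, the weights $Q_r^{-2}$ sum to at most $48/M^2\le1$. Lemma 3(a) then gives $\mathbb E\Sigma(t,T)\le C\int e^Fd\nu$. ∎

### A.3 Proof of Theorem 1

All windows below have length at most $\Theta_t^\theta$ for a fixed $\theta<1$. By (3), replacing $\beta_r$ by $\beta_t$ within such a range changes our exponentials by a factor $1+o(1)$. We write $\beta$ for either. We also use that $|w_{t+1}-w_t|\le L\lambda_t+\sqrt n/Q_t\to0$.

**Proof of (a).** Normalize $f^*=0$, and fix $d_1>D$ with $cd_1<1$. For $0<d\le d_1$, put

$$u_t=\mathbb Ee^{\beta_tf(w_t)},\qquad U_t(d)=e^{-d\beta_t}\sum_{r\in I(t,e^{d\beta_t})}Q_r^{-2}u_r,\qquad a(d)=\limsup_{t\to\infty}\frac{\log U_t(d)}{\beta_t}.$$

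Then $0\le a(d)\le\max f$. Inclusion of windows gives

$$a(d)\le a(d')+d'-d\qquad(d<d').\tag{12}$$

We show that $a$ vanishes identically.

*Step 1: looking back.* Define

$$f_d(x)=\min_z\max\{H(x,z)-d,\ f(z)\}.$$

This function is continuous, $f_d\le f$ everywhere, and $f_d<f$ outside $K_d$.

Let $t'$ be the last index with $\Theta_{t'}\le\Theta_t-2e^{d\beta_t}$. Choose $r\in I(t',e^{d\beta_{t'}})$ with $u_r\le U_{t'}(d)$. For large $t$, we have $r<t$ and $I(t,e^{d\beta_t})\subset I(r,4e^{d\beta_r})$. Applying (9) at time $r$ gives

$$U_t(d)+e^{-d\beta}u_t\le e^{o(\beta)}\,\mathbb Ee^{\beta f_d(w_r)}.\tag{13}$$

Let $\delta>0$, and let $O$ be the open $\delta/L$-neighborhood of $K_d$. By compactness, $f_d\le f-\delta'$ outside $O$ for some $\delta'>0$. Thus

$$U_t(d)\le e^{o(\beta)}\Big(e^{-\delta'\beta}U_{t'}(d)+\mathbb E\big[e^{\beta f(w_r)};\,w_r\in O\big]\Big).\tag{14}$$

If $d=d_1$, then $K_d$ is the set of global minimizers, and $f\le\delta$ on $O$. Hence $a(d_1)\le\max\{a(d_1)-\delta',\delta\}$. Since $\delta$ is arbitrary, $a(d_1)=0$.

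*Step 2: intervals containing no depth.* Suppose that $d<d'\le d_1$ and that no point has depth in $[d,d']$. We claim that $a(d)\le a(d')$. By Lemma 2(a), $\operatorname{dep}\ge d'+3\delta$ on $K_d$ when $\delta$ is small.

Apply (9) with $z=w_r$ and use Markov's inequality. With conditional probability $1-o(1)$,

$$f(w_j)<f(w_r)+d'+\delta\qquad\text{for all }j\in I(r,e^{d'\beta_r}).$$

If $w_r\in O$, choose $x\in K_d$ with $L|x-w_r|<\delta$. On the event above, the polygonal path through the iterates shows that

$$H(x,w_j)\le f(x)+d'+2\delta+o(1)<f(x)+\operatorname{dep}(x).$$

Hence $f(w_j)\ge f(x)\ge f(w_r)-\delta$ throughout that window. It follows that

$$\mathbb E\big[e^{\beta f(w_r)};\,w_r\in O\big]\le2e^{\delta\beta}U_r(d').$$

Now (14) gives $a(d)\le\max\{a(d)-\delta',\,a(d')+\delta\}$. Thus $a(d)\le a(d')+\delta$, and the claim follows as $\delta\to0$.

*Step 3: conclusion.* Only finitely many depths lie in $[d,d_1]$. Cover them by intervals of arbitrarily small total length. Use (12) across these intervals and Step 2 between them. This gives $a(d)\le a(d_1)=0$.

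By (13) and $f_d\le f$, we obtain $u_t\le e^{d\beta+o(\beta)}U_{t'}(d)=e^{d\beta+o(\beta)}$. Since $d>0$ is arbitrary, $u_t=e^{o(\beta_t)}$. Markov's inequality gives the tail bound. ∎

**Proof of (b).** Choose $z$ with $f(z)>f^*$ and $\operatorname{dep}(z)>1/c$, and now normalize $f(z)=0$. Put $d_0=1/(2c)$. Choose $\ell$ and $0<\delta<d_0$ such that

$$[\ell-3\delta,\ell+\delta]\subset(1/c,\operatorname{dep}(z)),$$

and such that this interval avoids the finite set in Lemma 2(b) for $d=d_0$. Then

$$H(x,z)\le\ell+\delta\ \Longrightarrow\ f(x)\ge0\ \text{ and }\ H(x,z)\le\max\{\ell-3\delta,\ f(x)+d_0\}.\tag{15}$$

Start at a large time $t_0$ in the open set $\{H(\cdot,z)<\ell-3\delta\}$, which contains $z$. Let $\sigma$ be the first time at which $f(w_t)\ge\ell$. The steps are small, so (15) applies to $w_t$ for all $t<\sigma$. It suffices to show that $\mathbb P(\sigma<\infty)\to0$ as $t_0\to\infty$.

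Divide time into consecutive windows $I_k=I(t_k,T_k)$, with $T_k=e^{(1/c-\delta)\beta_{t_k}}$. Put $X_k=\mathbb E[\Sigma(t_k,T_k);\sigma\ge t_k]$. Some $r\in I_k$ satisfies $\mathbb E[e^{\beta f(w_r)};\sigma>r]\le X_k/T_k$, and $I_{k+1}\subset I(r,3T_k)$. By (9) and (15),

$$X_{k+1}\le e^{o(\beta)}\Big(e^{(\ell-3\delta)\beta}+e^{-(d_0-\delta)\beta}X_k\Big),\qquad X_0\le e^{(\ell-3\delta)\beta+o(\beta)}.$$

Here we used $T_k\le e^{(\ell-3\delta)\beta}$. For large $t_0$, induction gives $X_k\le e^{(\ell-2\delta)\beta_{t_k}}$. Therefore

$$\mathbb P(\sigma\in I_k)\le e^{-2\delta\beta_{t_k}}=T_k\,e^{-(1/c+\delta)\beta_{t_k}}\le\int_{\Theta_{t_k}}^{\Theta_{t_{k+1}}}x^{-1-c\delta/2}\,dx.$$

The sum over $k$ tends to zero as $t_0\to\infty$. ∎

### A.4 Proof of Theorem 2

Apart from the schedule and Lemma 3, this subsection has its own notation, and constants $C$ depend only on $n$. Let $0<r_0\le\rho<\min\{1/10,D_0/3\}$ and $x_B=3\rho e_n$. On $[-\frac12,\frac12]^n$, define

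$$f_0(x)=\min\big\{|x|_\infty,\ 2\rho,\ \rho+\rho|x-x_B|^2/r_0^2\big\},$$

and extend it periodically. Its only global minimizer is $0$, and $B=B(x_B,r_0)$ is a nonglobal quadratic well.

If $Q_t/\beta_t$ is bounded, then $\lambda_tQ_t=\beta_t/(24Q_t)$ is bounded below. Take $r_0$ small. Since $\lambda_t\to0$, condition (4) holds with $\mu=2\rho/r_0^2$ for all large $t$. The ball $B$ is then absorbing, and $f=f_0$ proves the theorem.

From now on $Q_t/\beta_t$ is unbounded, so $1<q<n$. Take $r_0=\rho$. We add narrow channels to $f_0$ in which rounding errors push the iterates uphill, toward $B$. We use constants $\gamma_0>0$ and $a\in(0,\frac12)$, which depend only on $n$ and are fixed in Step 5. Decrease $\rho$ so that $c\gamma_0\rho<\frac12$.

**Step 1: stretches of constant resolution.** Choose a sequence of times $t$ with $Q_t/\beta_t\to\infty$, and write $\beta=\beta_t$. The window $I(t,\Theta_t^{1/2})$ contains at least $\Theta_t^{1/2}$ steps. On it, the monotone integer sequence $Q_r$ takes at most $2\beta^q$ values. Hence the window contains a stretch of $\lfloor e^{\gamma_0\rho\beta}\rfloor$ steps on which $Q_r$ equals a constant $Q$.

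Put $\kappa=\beta/Q$ and $h=\kappa^2/24$. Along the sequence, $\kappa\to0$ and $\kappa\ge\frac12\beta^{1-q}$. All limits below are taken along this sequence. With $Y=\beta w$ and $F(y)=\beta f(y/\beta)$, the recursion on the stretch is

$$Y_{j+1}=Y_j-h_j\nabla F(Y_j)+\kappa\varepsilon_j,\qquad h_j=h\big(1+O(\beta^{-n-1})\big)=h+o(h\kappa).\tag{16}$$

Let $P_j$ be its transition operator.

Fix disjoint closed cubes $\mathsf S_k\subset[-a\rho,a\rho]^{n-1}$. Assign to the $k$-th stretch the column $\mathsf S_k\times[a\rho,(2-a)\rho]$, on which $f_0=x_n$. Put $R=\beta^\nu$, where $\nu=(n-q)/(2n)<\frac12$. By passing to a subsequence of stretches, we may assume that $\mathsf S_k$ has side at least $\beta^{-\nu}$.

**Step 2: the channel.** Fill the rescaled column with a cubic grid of mesh $C_0R$, keeping one mesh away from its boundary. Traverse the lowest layer by a nearest-neighbor path that visits each point once. Step up, traverse the next layer in reverse order, and continue to the top. Round all corners in one fixed smooth way.

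This gives an arclength curve $\gamma:[0,\ell]\to\mathbf R^n$, with $\ell\le\beta^n$. For $C_0=C_0(n)$ large, its curvature is at most $1/(8R)$. Its tube

$$y=\gamma(u)+z,\qquad z\perp\gamma'(u),\quad |z|<4R,\quad 0<u<\ell,$$

is then embedded in the column.

Each layer has at least $C^{-1}\beta^{(1-2\nu)(n-1)}$ grid points, and the curve repeats after two layers. Its mean slope $\mu$ therefore satisfies

$$|\gamma_n(u)-\gamma_n(0)-\mu u|\le CR,\qquad 0<\mu\le C\beta^{-(1-2\nu)(n-1)}=o(\kappa).\tag{17}$$

The last relation uses $2\nu(n-1)<n-q$. This is where $q<n$ is needed.

Regard $u$ and $z$ as functions of $y$, and put $J=1-z\cdot\gamma''(u)\in[\frac12,\frac32]$. Differentiating $z\cdot\gamma'(u)=0$ gives

$$b:=\nabla u=\gamma'(u)/J,\qquad \operatorname{div}(Jb)=\gamma''(u)\cdot b=0,\qquad \nabla|z|^2=2z\perp b.$$

Define the slow potential and its gradient by

$$\bar F=\gamma_n(0)+\mu u+(\sqrt n+3)|z|^2/R-\log J,\qquad g=\nabla\bar F.$$

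By scaling, $b$ and $g$ are bounded, their first derivatives are $O(1/R)$, and $\nabla^3u=O(R^{-2})$. The identities above give

$$g\cdot b=\Delta u+\mu|b|^2,\qquad \tfrac23\le|b|\le2.\tag{18}$$

Let $a_0=a_0(n)>0$ be a small constant, fixed in Step 3. Since $\kappa/h\to\infty$, we can choose $\delta>0$ with

$$\frac\kappa{2\delta}\in\frac\pi2+2\pi\mathbf Z,\qquad \frac h\delta\to a_0.$$

In particular, $\delta$ is of order $\kappa^2$. Define the fast potential

$$\Psi(y)=\delta\sum_{i=1}^n\big[\sin(y_i/\delta)+b_i(y)\sin(2y_i/\delta)\big].$$

Let $\chi$ be a cutoff supported in the tube, with $|\nabla\chi|\le C/R$. Let it equal one where $R/2\le u\le\ell-R/2$ and $|z|\le3R$. In the column, set

$$F=y_n+\chi\,(\bar F+\Psi-y_n).$$

By (17), the added term has size at most $CR$ and gradient at most $C$.

Make this modification in every column, at the scale of its own stretch. The supports are disjoint, and the sizes in the original variables are $CR/\beta\to0$. Discard finitely many stretches so that all these sizes are below $a\rho/2$. The resulting function $f$ is $C$-Lipschitz, satisfies $0\le f\le3\rho$, and vanishes only at $0$. Hence $D\le D_0$.

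**Step 3: the drift along the channel.** We work in the region $\mathcal T=\{R<u<\ell-R,\ |z|<2R\}$. There

$$\nabla F=g+p+O(\delta),\qquad p_i=\cos(y_i/\delta)+2b_i\cos(2y_i/\delta).$$

Put $\psi_1=b\cdot p$. Taylor's formula and (16)–(18) give

$$P_ju-u=-h\psi_1+o(h\kappa).\tag{19}$$

Let $\varphi$ be $b_i$ or $b_i^2$, and let $k\in\{1,2\}$. Integration by parts in the $i$-th coordinate gives

$$\mathbb E\Big[\varphi(x+\kappa\varepsilon)\cos\frac{k(x_i+\kappa\varepsilon_i)}\delta\Big]=\varphi(x)\,\frac{2\delta}{k\kappa}\,\sin\frac{k\kappa}{2\delta}\,\cos\frac{kx_i}\delta+O(\delta).$$

The sine equals $1$ for $k=1$ and $0$ for $k=2$. Take $x=y-h_j\nabla F(y)$, so that $x_i/\delta=y_i/\delta-a_0(p_i+g_i)+o(1)$. We obtain

$$P_j\psi_1=\frac{2\delta}\kappa\psi_2+o(\kappa),\qquad \psi_2=\sum_ib_i\cos\big(y_i/\delta-a_0(p_i+g_i)\big).\tag{20}$$

To compute $P_j\psi_2$, freeze $b$ and $g$, at a cost $o(1)$. The noise then averages each term over a number of periods tending to infinity. Write $\langle\cdot\rangle$ for the mean over $\vartheta\in[0,2\pi]$, and put $m_i=\cos\vartheta+2b_i\cos2\vartheta+g_i$. Direct integration gives

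$$\langle m_i\sin\vartheta\rangle=0,\qquad \langle m_i^2\cos\vartheta\rangle=b_i+g_i.$$

Expanding in $a_0$, we find

$$P_j\psi_2=\sum_ib_i\langle\cos(\vartheta-a_0m_i)\rangle+o(1)=-\frac{a_0^2}2\big(|b|^2+b\cdot g\big)+O(a_0^3)+o(1).$$

By (18), $b\cdot g=o(1)$ and $|b|^2\ge4/9$. Fix $a_0$ so small that $P_j\psi_2\le-a_0^2/8$ for large $\beta$.

Now let $v=u-h\psi_1-(2h\delta/\kappa)\psi_2$, so that $v=u+o(1)$. By (19) and (20), on $\mathcal T$,

$$P_jv-v=-\frac{2h\delta}\kappa P_j\psi_2+o(h\kappa)\ge C^{-1}\kappa^3\ge\beta^{-3n}.\tag{21}$$

**Step 4: crossing the channel.** Start within distance $\frac12$ of $\gamma(2R)$. Let $\sigma$ be the exit time from $\mathcal T$, and put $N=\lceil\beta^{6n}\rceil$.

Since $|p|\le\sqrt n+4$, we have $(z/|z|)\cdot\nabla F\ge1$ when $R\le|z|\le2R$. For $\zeta=e^{|z|/2}$, Taylor's formula gives $P_j\zeta\le(1-h/4+o(h))\zeta\le\zeta$ in this shell. When $|z|<R$, we have $P_j\zeta\le e^{R/2+1}$. Hence $\mathbb E\zeta(Y_{\sigma\wedge N})\le(N+1)e^{R/2+1}$. The probability of leaving through the side by time $N$ is therefore at most $CNe^{-R/2}=o(\beta^{-n})$.

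By (21) and optional stopping, $\mathbb E(\sigma\wedge N)\le\ell\beta^{3n}\le\beta^{4n}$. Thus $\mathbb P(\sigma>N)\le\beta^{-2n}$.

Initially $v\ge2R-2$. At an exit through the lower end, $v\le R+1$, and in every case $v(Y_{\sigma\wedge N})\le\beta^n$. Let $\pi_+$ be the probability of exiting through the upper end by time $N$. Optional stopping gives

$$2R-2\le R+1+\beta^n\pi_++o(1).$$

Hence $\pi_+\ge\beta^{-n}$ for large $\beta$.

**Step 5: accumulation in the wrong well.** Let $B'=\{|x-x_B|\le(1-a)\rho\}$. We first show that a run in $B'$ stays in $B$ until the end of the stretch with probability $1-o(1)$.

Until it leaves $B$, the vector $w_j-x_B$ agrees with the solution of

$$X_{j+1}=(1-2\lambda_j/\rho)X_j+\varepsilon_j/Q.$$

Write $X_j=\Pi_jX_0+\Xi_j$, where $\Pi_j\in[0,1]$ is the product of the contraction factors. Since $\lambda_jQ^2\sim\beta/24$, Hoeffding's inequality gives

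$$\mathbb P(|\Xi_j|\ge x)\le2n\,e^{-\beta x^2/(C_1\rho)},\qquad C_1=C_1(n).$$

At most $\beta^{2n}$ indices have $\Pi_j>\frac12$, and an exit at such an index requires $|\Xi_j|\ge a\rho$. An exit at any other index requires $|\Xi_j|\ge\rho/2$. With $\gamma_0=1/(8C_1)$, a union bound over $e^{\gamma_0\rho\beta}$ steps proves the claim.

Next, start from any point with $|w|_\infty\le a\rho$. The entrance of the channel is at rescaled distance at most $Ca\rho\beta$. The upper end of the channel is within the same distance of the interior of $\beta B'$. Iterate Lemma 3(b) along these two segments, and use Step 4 between them. The run reaches $B'$ within $N'=\lceil\beta^{7n}\rceil$ steps with probability at least

$$p_*=\beta^{-n}e^{-C_2a\rho\beta}.$$

The constant $C_2$ depends only on $n$, because the Lipschitz constant of $f$ does. Fix $a$ so that $C_2a<\gamma_0$.

Suppose now that some run satisfies $f(w_t)\to0$ in probability. Then $\mathbb P(|w_t|_\infty\le a\rho)\to1$. Divide a stretch into rounds of $N'$ steps, and let $\pi_0$ be the probability of never visiting $B'$ during the stretch. Each complete round contains the first visit to $B'$ with probability at least $p_*(\pi_0-o(1))$. These events are disjoint, so

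$$1\ge\frac{e^{\gamma_0\rho\beta}}{2N'}\,p_*\,(\pi_0-o(1)).$$

The prefactor tends to infinity, so $\pi_0\to0$. At the end of the stretch, the run is therefore in $B$ with probability $1-o(1)$. Since $f\ge\rho$ on $B$, this is a contradiction. ∎
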